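# The Sample Complexity of Distribution-Free Conditional Coverage

Claude

*Autonomous unpublished manuscript*

## Abstract

A distribution-free prediction set cannot be both informative and valid conditionally on the features, so one asks for validity over a chosen class of groups or covariate shifts. We determine, for every class, how many observations this takes. A predictor counts as informative if its expected pinball loss exceeds that of a given baseline by at most a small constant. For coverage at least $1-\alpha$ on all groups of probability at least $\delta$, the sample complexity is, up to constant factors, the VC dimension of unions of $\lceil1/\delta\rceil$ groups. For Euclidean balls in $\mathbb R^d$ with $d\ge4$, this is $\Theta((d/\delta)\log(1/\delta))$. The result includes $\delta=0$, where some infinite families are tractable: $\Theta(d)$ observations give valid coverage above and below every threshold on each of $d$ features. For two-sided coverage over a class of weights, the minimax error is a weighted discrepancy of the class. It vanishes only for finite-dimensional classes, and it has order $n^{-1/2-1/(2d)}$ for halfspaces. One conformal procedure attains both bounds.

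## 1 Introduction

A prediction set can be correct on average and still fail systematically on part of the population. Conformal prediction guarantees the average without distributional assumptions (Vovk et al., 2005). No informative method gives the same guarantee at every feature value (Vovk, 2012; Lei and Wasserman, 2014). This paper locates the boundary between these two facts.

Let $(X_i,Y_i)_{i\le n+1}$ be i.i.d. from an unknown $P$ on $\mathcal X\times\mathcal Y$, and fix $\alpha\in(0,1)$. We are given a score $s:\mathcal X\times\mathcal Y\to[0,1]$ and a baseline threshold $q_0:\mathcal X\to[0,1]$, typically fitted on separate data. From the first $n$ pairs and $X_{n+1}$, a randomized predictor outputs a threshold $Q\in[0,1]$ and a set $\hat C$ satisfying
$$\{y:s(X_{n+1},y)<Q\}\subseteq\hat C\subseteq\{y:s(X_{n+1},y)\le Q\}.$$
Write $S_i=s(X_i,Y_i)$ and $M=\mathbf 1\{Y_{n+1}\notin\hat C\}$. We consider two standard relaxations of conditional coverage, together with a requirement that rules out useless sets.

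**Coverage on every large group.** Given a family $\mathcal G$ of subsets of $\mathcal X$, Barber et al. (2021) require, for every $P$,
$$\mathbb P(Y_{n+1}\in\hat C\mid X_{n+1}\in G)\ge1-\alpha\quad\text{for all }G\in\mathcal G\text{ with }\mathbb P(X_{n+1}\in G)\ge\delta.\tag{1}$$
We allow $\delta=0$, meaning all groups of positive probability.

**Balanced coverage under covariate shifts.** Given a class $\mathcal F$ of functions $\mathcal X\to[-1,1]$, Gibbs et al. (2025) seek to make the following error small:
$$\sup_P\ \sup_{f\in\mathcal F}\ \big|\mathbb E[f(X_{n+1})(M-\alpha)]\big|.\tag{2}$$
This penalizes overcoverage as well as undercoverage.

**Informative sets.** Returning $\mathcal Y$ with probability $1-\alpha$, and $\varnothing$ otherwise, meets both goals perfectly. To exclude this, let $\ell(r)=r_+-\alpha r$ be the pinball loss. We call a predictor *$\varepsilon$-efficient* if
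$$\mathbb E\big[\ell(S_{n+1}-Q)-\ell(S_{n+1}-q_0(X_{n+1}))\big]\le\varepsilon\quad\text{for every }P.\tag{3}$$

For absolute residuals, the left side of (3) is $\alpha/2$ times the increase in the usual interval score (Gneiting and Raftery, 2007). The true conditional quantile, with ties randomized, satisfies (1), makes (2) zero, and is $0$-efficient. Any conflict between these goals therefore comes from not knowing $P$.

Efficiency also controls length. If the baseline has conditional miscoverage $\alpha-\zeta$ at every $x$, with $\zeta>0$, then convexity of $\ell$ gives
$$\mathbb EQ\le\mathbb Eq_0(X_{n+1})+\varepsilon/\zeta.\tag{4}$$

Barber et al. ask how the family $\mathcal G$ determines whether any method satisfying (1) can be informative. They show that $\delta n\gg\mathrm{VC}(\mathcal G)\log^2n$ suffices. For methods valid under exchangeability, they prove impossibility when an almost-everywhere variant of the VC dimension is at least $2n+2$. Even for balls, their main example, these bounds differ by more than a factor of $1/\delta$. For (2), Gibbs et al. obtain zero error on finite-dimensional classes. On other classes they quantify the error of a regularized method, which leaves open the smallest achievable error.

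### 1.1 Preview of Results

Under criterion (3), each question is answered by one combinatorial quantity.

For a family $\mathcal G$ with a nonempty member, define
$$u_k(\mathcal G)=\mathrm{VC}\{G_1\cup\dots\cup G_j:\ 0\le j\le k,\ G_i\in\mathcal G\},$$
and let $u_\infty$ allow all finite unions. For a class $\mathcal F$, define the *weighted discrepancy*
$$\Delta_N(\mathcal F)=\sup_{x_1,\dots,x_N}\ \min_{\|a\|_1=1}\ \sup_{f\in\mathcal F}\Big|\sum_{j=1}^Na_jf(x_j)\Big|,$$
which is nonincreasing in $N$.

Our results, for fixed $\alpha$ and small fixed $\varepsilon$, are these.

- **Groups.** The sample complexity of (1) is $\Theta(u_{\lceil1/\delta\rceil}(\mathcal G))$ for every $\mathcal G$ and every $\delta\le\alpha(1-\alpha)/4$, including $\delta=0$.
- **Weights.** The minimax value of (2) lies between $c\Delta_{Cn}(\mathcal F)$ and $C\Delta_{cn}(\mathcal F)$ for every $\mathcal F$.
- **One procedure.** Both upper bounds come from full conformal quantile regression with a few scores replaced by coin flips. The upper bounds need only exchangeability, and the lower bounds hold for i.i.d. data.

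**Related work.** The closest papers are Barber et al. (2021) and Gibbs et al. (2025). Our validity argument is that of Gibbs et al.: refit with the test point included, and average the optimality conditions. For (1), we place a nonnegative multiplier on each coverage inequality and combine the multipliers into one score. Yang and Jin (2026) use this device for finitely many source distributions. The new parts here are the efficiency analysis, the matching lower bounds, and the resulting characterizations. Appendix A.1 gives further comparisons and credits.

## 2 Conformal Prediction with Decoy Scores

This section defines the procedure and bounds its coverage error and its loss.

Let $\mathcal F$ be either symmetric ($\mathcal F=-\mathcal F$) or a class of indicators. For measurability, assume that singletons of $\mathcal X$ are measurable and that each $f\in\mathcal F$ is a pointwise limit from a fixed countable subclass.

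For a list $x=(x_1,\dots,x_r)$, let $H(x)\subset\mathbb R^r$ be the closed convex hull of $0$ and the vectors $(f(x_i))_{i\le r}$, $f\in\mathcal F$. Put $m=n+1$. For $g\in\mathbb R^m$, define the gauge
$$\|g\|=\inf\{B\ge0:g\in B\cdot H(X_1,\dots,X_m)\},$$
with $\inf\varnothing=\infty$. We use the smoothed loss
$$\ell_h(r)=h\log(1+e^{r/h})-\alpha r,\qquad\text{so that}\quad\ell\le\ell_h\le\ell+h\log2.$$

**Algorithm 1.** The parameters are $\gamma\ge0$, $\rho\in(0,1)$ and $h>0$.

1. Draw independent $D_i\sim\mathrm{Bernoulli}(\rho)$ and uniform signs $\sigma_i$ for $i\le m$. Draw an independent standard logistic variable $L$.
2. For $i\le n$, set $W_i=S_i$ if $D_i=0$, and $W_i=(1+\sigma_i)/2$ if $D_i=1$. Define $W_m(y)$ in the same way from $s(X_m,y)$. We call points with $D_i=1$ *decoys*.
3. For $w\in[0,1]$, let $g^w$ minimize
$$\sum_{i\le n}\ell_h(W_i-q_0(X_i)-g_i)+\ell_h(w-q_0(X_m)-g_m)+m\gamma\|g\|\tag{5}$$
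over $\{g:\|g\|<\infty\}$. Set $t(w)=q_0(X_m)+g^w_m$.
4. Output $\hat C=\{y:W_m(y)-t(W_m(y))\le hL\}$.

For groups, (5) fits a correction $g=\sum_G\lambda_G\mathbf 1_G$ with $\lambda_G\ge0$, at penalty $m\gamma\sum_G\lambda_G$. The coefficient $\lambda_G$ is the multiplier of the coverage constraint for $G$.

**Theorem 2.1 (Finite-sample validity).** *Algorithm 1 outputs a set of the threshold form in Section 1. For exchangeable data and every $f\in\mathcal F$,*
$$\mathbb E[f(X_m)(M-\alpha)]\le\gamma.$$

The proof is in Appendix B.1. Validity holds for any $\gamma$, so the question is how small $\gamma$ can be before the sets become uninformative.

Uniform convergence does not answer this directly. The fit in (5) depends on the test point and on hypothetical scores that may never occur under $P$. Decoys resolve the difficulty, because they place both extreme scores at typical feature values. The sensitivity of the fit to a hypothetical score then equals a multiple of its correlation with the coin flips.

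Let $\operatorname{clip}$ be the projection onto $[0,1]$. We call $\mathcal F$ *$(A,b)$-regular* if, for all $r$, all $x\in\mathcal X^r$, all $z\in[0,1]^r$ and all $B\ge0$,
$$\mathbb E_\sigma\sup_{g\in B\cdot H(x)}\sum_{i\le r}\sigma_i\operatorname{clip}(z_i+g_i)\le A\sqrt r+bBr.\tag{6}$$

**Theorem 2.2 (Efficiency).** *Suppose that $\mathcal F$ is $(A,b)$-regular and $\gamma\ge8b$. For exchangeable data, the left side of (3) for Algorithm 1 is at most*
$$2\rho+3h+\frac{2(A+3)}{\sqrt{\rho m}}.$$

The penalty in (5) absorbs the term $bBr$ in (6). The next lemma relates $A$ and $b$ to our two quantities.

**Lemma 2.3.** *There is a universal constant $C_0$ for which the following hold.*

1. *The indicators of $\mathcal G$ are $(eC_0\sqrt{u_k},\,e/k)$-regular for every $1\le k\le\infty$ with $u_k<\infty$.*
2. *A symmetric class $\mathcal F$ is $(C_0\sqrt N,\,2C_0\Delta_N)$-regular for every $N\ge1$.*

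Appendices B.2 and B.3 prove these two results.

## 3 Optimality of Decoy Calibration

We now show that no predictor does better, up to constants. Throughout, put $\beta=\alpha(1-\alpha)$ and assume $0<\varepsilon\le\beta^2/64$. Minimax quantities are worst cases over the score and the baseline.

### 3.1 A Common Obstruction

Both lower bounds rest on one fact. When there are many more feature values than observations, an efficient predictor must undercover at a constant fraction of them.

**Lemma 3.1.** *Take $\mathcal Y=[0,1]$, $s(x,y)=y$ and $q_0\equiv1-\alpha$. Let $x_1,\dots,x_N$ be distinct, with $N\ge32n/\beta$. For every $\varepsilon$-efficient predictor, there is a $P$ with features uniform on these points such that*
$$\sum_{j\le N}(a_j)_+\ge\frac\beta2,\qquad\text{where}\quad a_j=\mathbb E[\mathbf 1\{X_m=x_j\}(M-\alpha)].$$

The proof is in Appendix B.4. It remains to choose points at which the class detects this undercoverage.

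### 3.2 Coverage on Every Large Group

Let $n^*(\mathcal G,\delta)$ be the least $n\ge1$ for which an $\varepsilon$-efficient predictor can satisfy (1), and let it be $\infty$ if there is none. When $\delta=0$, the subscripts below are $\infty$.

**Theorem 3.2 (Sample complexity).** *There is a universal constant $C$ such that, for every $\mathcal G$ and every $0\le\delta\le\beta/4$,*
$$\frac\beta{32}\,u_{\lfloor\beta/(4\delta)\rfloor}(\mathcal G)\ \le\ n^*(\mathcal G,\delta)\ \le\ \frac C{\varepsilon^3}\,u_{\lceil200/(\varepsilon\delta)\rceil}(\mathcal G).$$
*Consequently $n^*(\mathcal G,\delta)=\Theta(u_{\lceil1/\delta\rceil}(\mathcal G))$, with constants depending only on $\alpha$ and $\varepsilon$.*

The proof is in Appendix B.5. The predictor in the upper bound satisfies (1) with no error term at every sample size. Only its efficiency requires $n$ to be large.

The case $\delta=0$ has a simple form. The number $u_\infty$ is the largest $N$ for which there are points $x_i$ and groups $G_j$, $i,j\le N$, with $x_i\in G_j$ exactly when $i=j$. Informative coverage on *all* groups, however rare, is possible precisely when this number is finite.

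The same threshold appears when sets are judged by length alone. For this we require validity under exchangeability, as in the lower bound of Barber et al.

**Proposition 3.3 (Length).** *Take $\mathcal Y=[0,1]$ and $s(x,y)=y$. Suppose that a predictor satisfies (1) for every exchangeable law, and let $1\le N\le u_k(\mathcal G)$ with $N$ and $k$ finite. There is a $P$ under which $S$ is independent of $X$, $\mathbb P(S=1)=\alpha/2=1-\mathbb P(S=0)$, and*
$$\mathbb EQ\ge1-\alpha-\frac nN-\frac{2k\delta}\alpha.$$

See Appendix B.6. Under this $P$, the threshold $0$ already has conditional coverage. Yet when $k\delta\ll\alpha$ and $n\ll u_k$, every valid method is nearly as long as the coin-flip predictor. Above the upper bound of Theorem 3.2, our predictor with $q_0=0$ has $\mathbb EQ\le2\varepsilon/\alpha$ by (4).

### 3.3 Balanced Coverage

Let $e_n^*(\mathcal F)$ be the infimum of (2) over $\varepsilon$-efficient predictors.

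**Theorem 3.4 (Minimax coverage error).** *There are universal constants $c,C>0$ such that, for every $\mathcal F$ and every $n\ge1/(c\varepsilon^3)$,*
$$\frac\beta2\,\Delta_{\lceil32n/\beta\rceil}(\mathcal F)\ \le\ e_n^*(\mathcal F)\ \le\ C\,\Delta_{\lfloor c\varepsilon^3n\rfloor}(\mathcal F).$$

The proof is in Appendix B.7. Uniform convergence measures a class by its correlation with *random* signs. Theorem 3.4 measures it by the *best* signed weights, and the result can be much smaller.

## 4 Concrete Classes

We evaluate the two quantities for standard classes. Constants may depend on $\alpha$ and $\varepsilon$, and the proofs are in Appendix B.8.

**Corollary 4.1 (Groups).** *Let $0<\delta\le\beta/4$.*

1. *For balls or halfspaces in $\mathbb R^d$ with $d\ge4$, we have $n^*=\Theta((d/\delta)\log(1/\delta))$.*
2. *For intervals in $\mathbb R$, we have $n^*=\Theta(1/\delta)$.*
3. *For the groups $\{x:x_j\le t\}$ and $\{x:x_j>t\}$, over all $j\le d$ and $t\in\mathbb R$, we have $n^*=O(d)$. For these groups and $\delta=0$, we have $n^*=\Theta(d)$.*

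For balls, the earlier bounds were of order $d$ and $(d/\delta)\log^2(d/\delta)$. Part 1 improves both. Parts 2 and 3 show that the VC dimension alone cannot give the answer: intervals and half-lines both have VC dimension $2$, and their sample complexities are $\Theta(1/\delta)$ and $\Theta(1)$.

**Corollary 4.2 (Weights).**

1. *We have $e_n^*(\mathcal F)=0$ for some $n$ if and only if the span of $\mathcal F$ is finite-dimensional.*
2. *For indicators of halfspaces in $\mathbb R^d$, we have $e_n^*=\Theta_d(n^{-1/2-1/(2d)})$.*
3. *For indicators of any family of VC dimension at most $d$, with $d\ge2$, we have $e_n^*=O_d(n^{-1/2-1/(2d)})$.*
4. *For the $1$-Lipschitz functions $[0,1]^d\to[-1,1]$, we have $e_n^*=\Theta_d(n^{-1/d})$.*

Part 1 is a converse to the exact guarantee of Gibbs et al. Part 3 shows that every VC class admits error polynomially smaller than $n^{-1/2}$. By Theorem 3.4, this persists with vanishing excess loss $\varepsilon=n^{-\kappa}$ for any $0<\kappa<1/(3d+3)$.

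## 5 Conclusion

One-sided conditional coverage is governed by the VC dimension of unions of groups. Two-sided coverage is governed by weighted discrepancy. Both statements hold for arbitrary classes, with no logarithmic gap.

Several limits remain. The dependence on $\varepsilon$ and $\alpha$ is not sharp, and the lower bounds are worst cases over $P$. Efficiency is measured on a bounded score scale. Algorithm 1 returns a trivial set whenever the test point is a decoy, which happens with probability $O(\varepsilon)$. Finally, although (5) is convex, we make no claim that it is tractable for families such as high-dimensional balls.

## References

- Alon, N., Gonen, A., Hazan, E., and Moran, S. (2021). Boosting simple learners. *STOC*.
- Areces, F., Cheng, C., Duchi, J., and Kuditipudi, R. (2024). Two fundamental limits for uncertainty quantification in predictive inference. *COLT*.
- Bairaktari, K., Wu, J., and Wu, Z. S. (2025). Kandinsky conformal prediction: Beyond class- and covariate-conditional coverage. *ICML*.
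- Bao, Y., Zhang, C., Wang, Z., Ren, H., and Zou, C. (2026). Shape-adaptive conditional calibration for conformal prediction via minimax optimization. arXiv:2603.23374.
- Barber, R. F., Candès, E. J., Ramdas, A., and Tibshirani, R. J. (2021). The limits of distribution-free conditional predictive inference. *Information and Inference* 10(2).
- Blumer, A., Ehrenfeucht, A., Haussler, D., and Warmuth, M. (1989). Learnability and the Vapnik–Chervonenkis dimension. *Journal of the ACM* 36(4).
- Csikós, M., Mustafa, N., and Kupavskii, A. (2019). Tight lower bounds on the VC-dimension of geometric set systems. *JMLR* 20.
- Duchi, J. (2025). A few observations on sample-conditional coverage in conformal prediction. arXiv:2503.00220.
- Efron, B. (2004). The estimation of prediction error: Covariance penalties and cross-validation. *JASA* 99.
- Garg, S., Balakrishnan, S., Kolter, Z., and Lipton, Z. (2021). RATT: Leveraging unlabeled data to guarantee generalization. *ICML*.
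- Gibbs, I., Cherian, J., and Candès, E. J. (2025). Conformal prediction with conditional guarantees. *JRSS B* 87.
- Gneiting, T., and Raftery, A. (2007). Strictly proper scoring rules, prediction, and estimation. *JASA* 102.
- Hanneke, S., and Yang, L. (2015). Minimax analysis of active learning. *JMLR* 16.
- Jung, C., Noarov, G., Ramalingam, R., and Roth, A. (2023). Batch multivalid conformal prediction. *ICLR*.
- Kiyani, S., Pappas, G., and Hassani, H. (2024). Length optimization in conformal prediction. *NeurIPS*.
- Ledoux, M., and Talagrand, M. (1991). *Probability in Banach Spaces*. Springer.
- Lei, J., and Wasserman, L. (2014). Distribution-free prediction bands for non-parametric regression. *JRSS B* 76.
- Matoušek, J. (1995). Tight upper bounds for the discrepancy of half-spaces. *Discrete & Computational Geometry* 13.
- Rudelson, M., and Vershynin, R. (2006). Combinatorics of random processes and sections of convex bodies. *Annals of Mathematics* 164.
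- van der Laan, L., and Alaa, A. (2025). Generalized Venn and Venn-Abers calibration with applications in conformal prediction. *ICML*.
- Vovk, V. (2012). Conditional validity of inductive conformal predictors. *ACML*.
- Vovk, V., Gammerman, A., and Shafer, G. (2005). *Algorithmic Learning in a Random World*. Springer.
- Yang, Y., and Jin, Y. (2026). Multi-distribution robust conformal prediction. arXiv:2601.02998.

## A Deferred Discussion

### A.1 Related Work

**Restricted conditional coverage.** Barber et al. (2021) calibrate each group separately and take the largest relevant threshold. They measure efficiency against the population version of that construction, whereas we use (3). Their impossibility theorem holds for a broad class of feature distributions under a stronger shattering assumption. Ours selects the feature distribution and applies to every family.

**Multigroup calibration.** Jung et al. (2023) connect group coverage to the derivative of the pinball loss. Duchi (2025) and Bairaktari et al. (2025) bound weighted coverage error conditionally on the calibration sample. For that stronger guarantee, the order $n^{-1/2}$ is unavoidable (Areces et al., 2024). Our faster rates concern the usual conformal guarantee, which averages over the sample. Kiyani et al. (2024) and Bao et al. (2026) use minimax formulations to adapt the length or shape of the sets. Full conformal calibration with isotonic fits appears in van der Laan and Alaa (2025).

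**Techniques.** Measuring overfitting by correlation with noise is classical (Efron, 2004), and Garg et al. (2021) insert randomly labelled points to bound generalization error. The proof of Lemma 2.3(1) uses the standard randomized rounding of a fractional cover. Lemma 3.1 uses the finite-population construction common in conditional coverage lower bounds, including those of Barber et al. The quantity $u_\infty$ is a star number centred at the empty set (Hanneke and Yang, 2015). For symmetric sign-valued classes, the inverse of $\Delta_N$ is the $\gamma$-VC dimension, which Alon et al. (2021) introduced for boosting and linked to discrepancy.

### A.2 Published Results Used

For $T\subseteq[0,1]^r$, a set $J$ of coordinates is *$t$-shattered* if there are levels $(\theta_i)_{i\in J}$ with the following property. For each $J'\subseteq J$, some $\tau\in T$ has $\tau_i\ge\theta_i+t$ on $J'$ and $\tau_i\le\theta_i$ on $J\setminus J'$. Let $v(T,t)$ be the largest size of such a set.

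- **(F1)** For a universal $C_0$,
$$\mathbb E\sup_{\tau\in T}\sum_i\sigma_i\tau_i\le C_0\sqrt r\int_0^\infty\sqrt{v(T,t)}\,dt.$$
This is Dudley's bound combined with Theorem 1.2 of Rudelson and Vershynin (2006).
- **(F2)** If each $\phi_i$ is $K$-Lipschitz, then $\mathbb E\sup_{\tau\in T}\sum_i\sigma_i\phi_i(\tau_i)\le K\,\mathbb E\sup_{\tau\in T}\sum_i\sigma_i\tau_i$ (Ledoux and Talagrand, 1991).
- **(F3)** The $j$-fold unions from a class of VC dimension $u\ge1$ have VC dimension at most $2uj\log_2(3j)$ (Blumer et al., 1989, Lemma 3.2.3).
- **(F4)** For $d\ge4$, the $k$-fold unions of halfspaces in $\mathbb R^d$ have VC dimension $\Omega(dk\log k)$ (Csikós et al., 2019).
- **(F5)** A set system on $N$ points with VC dimension at most $d$, where $d\ge2$, has a sign colouring whose sum over each set is $O_d(N^{1/2-1/(2d)})$ in absolute value (Matoušek, 1995).
- **(F6)** For sign-valued halfspaces $f$ in $\mathbb R^d$, the largest number of points satisfying $\sup_f\sum_ja_jf(x_j)\ge\gamma\|a\|_1$ for all $a$ is $\Theta_d(\gamma^{-2d/(d+1)})$ (Alon et al., 2021).

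Facts (F4)–(F6) are used only in Section 4.

## B Technical Proofs

### B.1 Proof of Theorem 2.1

**The fit is well defined.** The cone $\{\|g\|<\infty\}$ is a subspace for symmetric classes and is finitely generated for indicator classes. In both cases it is closed, as are the sublevel sets of the gauge. The objective (5) is therefore lower semicontinuous, coercive and strictly convex on a closed convex set. Its minimizer exists and is unique. By uniqueness, it is equivariant under permutations of the $m$ points.

**Threshold form.** Write (5) as $\Phi(g)+\ell_h(w-q_0(X_m)-g_m)$, where $\Phi$ is convex, is infinite off the cone, and does not depend on $w$. Put $R(w)=w-t(w)$. Optimality gives $\ell_h'(R(w))\,\mathbf e_m\in\partial\Phi(g^w)$, with $\mathbf e_m$ the last coordinate vector. By monotonicity of the subdifferential,
$$\big(\ell_h'(R(w))-\ell_h'(R(w'))\big)\big(t(w)-t(w')\big)\ge0.$$

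Since $\ell_h'$ is strictly increasing, the increments of $R$ and $t$ never have opposite signs. They sum to $w-w'$. Hence both $R$ and $t$ are nondecreasing and $1$-Lipschitz.

If $D_m=0$, the accepted scores $\{w\in[0,1]:R(w)\le hL\}$ form an interval $[0,Q]$ or the empty set. In the empty case, put $Q=0$. If $D_m=1$, the output is $\mathcal Y$ or $\varnothing$, with $Q=1$ or $Q=0$ respectively.

**Coverage.** Set $W_m=W_m(Y_m)$, $\hat g=g^{W_m}$ and $t_i=q_0(X_i)+\hat g_i$. Define
$$p_i=\big(1+e^{-(W_i-t_i)/h}\big)^{-1}=\ell_h'(W_i-t_i)+\alpha.$$
Conditionally on everything except $L$, the probability of $M=1$ is $p_m$.

For $\theta>0$, adding $\theta(f(X_i))_{i\le m}$ to $\hat g$ raises the gauge by at most $\theta$. Letting $\theta\downarrow0$ in the optimality of $\hat g$ gives
$$\sum_{i\le m}f(X_i)(p_i-\alpha)\le m\gamma.$$
The pairs $(X_i,p_i)$ are exchangeable, so taking expectations proves the claim. ∎

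### B.2 Proof of Theorem 2.2

Keep the notation of B.1. Let $\tau(w)=\operatorname{clip}(t(w))$, $\tau_i=\operatorname{clip}(t_i)$ and $\omega=\tau(1)-\tau(0)\ge0$.

**Step 1: the output is close to the in-sample fit.** Suppose $D_m=0$. We claim that
$$\tau(0)-h|L|\le Q\le\tau(1)+h|L|.$$

The upper bound is clear if $Q=0$. Otherwise $R(Q)\le hL$, so $Q\le t(1)+h|L|$. Combining this with $Q\le1$ gives the bound.

The lower bound is clear if $Q=1$. Otherwise continuity gives $R(Q)\ge hL$, so $Q\ge t(0)-h|L|$. Combining this with $Q\ge0$ gives the bound.

Since $\tau_m\in[\tau(0),\tau(1)]$, we obtain $|Q-\tau_m|\le\omega+h|L|$.

Define $V_i=\ell(W_i-\tau_i)-\ell(W_i-q_0(X_i))$. The loss is $1$-Lipschitz and takes values in $[0,1]$ on $[-1,1]$. For either value of $D_m$, it follows that
$$\ell(S_m-Q)-\ell(S_m-q_0(X_m))\le V_m+\omega+h|L|+2D_m.\tag{7}$$

**Step 2: the in-sample loss.** Compare $\hat g$ with $0$ in (5). Clipping cannot increase the pinball loss, because $W_i\in[0,1]$. Therefore
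$$\frac1m\sum_iV_i\le h\log2-\gamma\|\hat g\|.$$
By exchangeability,
$$\mathbb EV_m\le h\log2-\mathbb E[\gamma\|\hat g\|].\tag{8}$$

**Step 3: the decoys measure sensitivity.** Put $\xi_i=D_i\sigma_i$ and $\mu=\rho m$. The function $\tau(\cdot)$ is independent of $(D_m,\sigma_m)$, so $\mathbb E[\xi_m\tau_m]=\rho\,\mathbb E\omega/2$. By exchangeability,
$$\mathbb E\omega=\frac2\mu\,\mathbb E\sum_i\xi_i\tau_i.$$

For $B\ge0$, define
$$Z_B=\sup_{\|g\|\le B}\sum_i\xi_i\operatorname{clip}(q_0(X_i)+g_i).$$
We have $\sum_i\xi_i\tau_i\le Z_{\|\hat g\|}$ and $\mathbb E|L|=2\log2$. By (7) and (8), the left side of (3) is at most
$$2\rho+3h+\frac2\mu\,\mathbb E\sup_{B\ge0}\Big(Z_B-\frac{\mu\gamma B}2\Big).\tag{9}$$

**Step 4: bounding the supremum.** Condition on the features. Apply (6) to the decoys, and then apply Jensen's inequality to their number. This gives
$$\mathbb EZ_B\le A\sqrt\mu+\mu bB.$$
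If $\gamma=0$, then $b=0$, and monotone convergence bounds the expected supremum in (9) by $A\sqrt\mu$.

Suppose $\gamma>0$. Replacing $\xi_i$ by $\xi_i'$ changes $Z_B$ by at most $|\xi_i-\xi_i'|$. The Efron–Stein inequality therefore gives $\operatorname{Var}Z_B\le\mu$.

For $j\ge0$, let $B_j=2^{j+3}/(\gamma\sqrt\mu)$ and $U_j=Z_{B_j}-\mathbb EZ_{B_j}$. Since $b\le\gamma/8$, we have $\mathbb EZ_{B_j}\le(A+2^j)\sqrt\mu$. For $B_{j-1}<B\le B_j$ with $j\ge1$,
$$Z_B-\frac{\mu\gamma B}2\le Z_{B_j}-2^{j+1}\sqrt\mu\le A\sqrt\mu+U_j-2^j\sqrt\mu.$$
For $B\le B_0$, the left side is at most $(A+1)\sqrt\mu+U_0$. Hence
$$\sup_{B\ge0}\Big(Z_B-\frac{\mu\gamma B}2\Big)\le(A+2)\sqrt\mu+\sum_{j\ge0}(U_j-2^j\sqrt\mu)_+.$$

Using $(z-c)_+\le z^2/(4c)$ for $c>0$, the sum has expectation at most $\sqrt\mu/2$. The expected supremum is thus at most $(A+3)\sqrt\mu$. Substituting this in (9) completes the proof. ∎

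### B.3 Proof of Lemma 2.3

**Part 1.** On a finite list there are finitely many traces of groups. Each $g\in B\cdot H(x)$ is therefore a finite sum $\sum_j\lambda_j\mathbf 1_{G_j}$, with $\lambda_j\ge0$ and $\sum_j\lambda_j\le B$.

Since $g_i\ge0$, we can write $\operatorname{clip}(z_i+g_i)=\phi_i(1-e^{-g_i})$, where
$$\phi_i(v)=\min\{z_i-\log(1-v),\,1\}.$$
Where $\phi_i$ is not constant, its derivative is $1/(1-v)\le e$. By (F2), the left side of (6) is at most
$$e\,\mathbb E\sup_g\sum_i\sigma_i(1-e^{-g_i}).$$

Fix $g$ and the signs. Select each $G_j$ independently with probability $1-e^{-\lambda_j}$, and let $\Gamma$ be the union of the selected groups. Then $\mathbb P(x_i\in\Gamma)=1-e^{-g_i}$. The expected number of selected groups is at most $B$, so more than $k$ are selected with probability at most $B/k$. It follows that
$$\sum_i\sigma_i(1-e^{-g_i})\le\max_{\Gamma'}\sum_i\sigma_i\mathbf 1\{x_i\in\Gamma'\}+\frac{Br}k,$$
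where $\Gamma'$ ranges over unions of at most $k$ groups. Here we used that the maximum is nonnegative, since the empty union is allowed. By (F1), the maximum has expectation at most $C_0\sqrt{ru_k}$.

**Part 2.** Let $T=\{\operatorname{clip}(z+g):g\in B\cdot H(x)\}$, and suppose that a set $J$ of $N$ coordinates is $t$-shattered. Fix $a\in\mathbb R^J$ with $\|a\|_1=1$. Choose $g^+$ realizing the subset $\{i:a_i\ge0\}$ and $g^-$ realizing its complement. Clipping is nondecreasing and $1$-Lipschitz, so
$$t\le\sum_{i\in J}a_i(g_i^+-g_i^-)\le2B\sup_{f\in\mathcal F}\Big|\sum_{i\in J}a_if(x_i)\Big|.$$
Minimizing over $a$ gives $t\le2B\Delta_N$.

Thus $v(T,t)<N$ for $t>2B\Delta_N$. Also, $v(T,t)\le r$ for every $t$, and $v(T,t)=0$ for $t>1$. The integral in (F1) is therefore at most $2B\Delta_N\sqrt r+\sqrt N$, which proves (6). ∎

### B.4 Proof of Lemma 3.1

Draw $s_1,\dots,s_N$ independently and uniformly from $[0,1]$. Let $P_s$ be uniform on the pairs $(x_j,s_j)$. Expectations in this proof include the draw of $s$.

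Let $E$ be the event that $X_m$ differs from all of $X_1,\dots,X_n$, and put $p=\mathbb P(E^c)\le n/N\le\beta/32$. The score $S_m$ is uniform and independent of $E$. Conditionally on $E$, it is also independent of $Q$.

For a uniform $S$ and $q\in[0,1]$, direct integration gives
$$\mathbb E\,\ell(S-q)=\frac\beta2+\frac{(q-q_0)^2}2.$$
Average (3) over $s$, and use $\ell\ge0$ on $E^c$. This yields
$$\mathbb E[\mathbf 1_E(Q-q_0)^2]\le2\varepsilon+p\beta\le\frac{\beta^2}{16}.$$

Every score above $Q$ is missed, and $\mathbb P(S_m>q_0)=\alpha$. By the Cauchy–Schwarz inequality,
$$\begin{aligned}
\mathbb E\sum_j(a_j)_+&\ge\mathbb E\sum_{j:s_j>q_0}a_j=\mathbb P(S_m>q_0,\,M=1)-\alpha^2\\
&\ge(1-p)\alpha-\mathbb E[\mathbf 1_E(Q-q_0)_+]-\alpha^2\\
&\ge\beta-p-\frac\beta4>\frac\beta2.
\end{aligned}$$
Some $P_s$ therefore has the stated property. ∎

### B.5 Proof of Theorem 3.2

**Upper bound.** Let $\zeta=\varepsilon/8<\alpha$. Run Algorithm 1 on the indicators of $\mathcal G$, with level $\alpha-\zeta$ in place of $\alpha$ and with $\rho=h=\zeta$ and $\gamma=\zeta\delta$. Whenever $\mathbb P(X_m\in G)\ge\delta$, Theorem 2.1 gives
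$$\mathbb P(M=1,\,X_m\in G)\le(\alpha-\zeta)\,\mathbb P(X_m\in G)+\zeta\delta\le\alpha\,\mathbb P(X_m\in G).$$
This is (1).

For $k=\lceil200/(\varepsilon\delta)\rceil$, we have $\gamma\ge8e/k$, with both sides zero when $\delta=0$. We may assume $u_k<\infty$. By Lemma 2.3, Theorem 2.2 applies with $A=eC_0\sqrt{u_k}$.

Changing the level of the loss back to $\alpha$ adds $\zeta\,\mathbb E[Q-q_0(X_m)]\le\zeta$ to the excess loss. The total is at most
$$6\zeta+\frac{2(A+3)}{\sqrt{\zeta m}}.$$
This is at most $\varepsilon$ once $n\ge512(A+3)^2/\varepsilon^3$. Since $u_k\ge1$, the upper bound follows.

**Lower bound.** Let $x_1,\dots,x_N$ be shattered by unions of at most $k$ groups. Consider any law under which the features lie in this set and (1) holds. Define $a_j$ as in Lemma 3.1. We claim that
$$\sum_j(a_j)_+\le k\delta,\tag{10}$$
where $k\delta$ is read as $0$ when $\delta=0$.

Every group satisfies $\sum_{j:x_j\in G}a_j\le\delta$. Indeed, the sum is nonpositive if $G$ has probability at least $\delta$, and it never exceeds the probability of $G$.

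The set $\{x_j:a_j>0\}$ is the trace of a union of at most $k$ groups. Among the $x_j$, each of these groups contains only points with $a_j>0$. Summing over these groups proves (10).

Now take $k=\lfloor\beta/(4\delta)\rfloor\ge1$, so that $k\delta\le\beta/4$. If $u_k\ge32n/\beta$, then (10) contradicts Lemma 3.1 for every $\varepsilon$-efficient predictor. This proves the lower bound.

**Matching the two bounds.** For $\delta>0$, both subscripts are within factors depending only on $(\alpha,\varepsilon)$ of $\lceil1/\delta\rceil$. The sequence $u_k$ is nondecreasing, and (F3) gives $u_{jk}\le2j\log_2(3j)\,u_k$. For $\delta=0$, all three subscripts are $\infty$. ∎

### B.6 Proof of Proposition 3.3

Let $X$ be uniform on $N$ points shattered by unions of at most $k$ groups, and let $S$ be as in the statement. Define $E$ as in B.4.

Conditionally on the multiset of the $m$ observations, their law is exchangeable. Hence (10) holds for this conditional law. Sum the conditional $a_j$ over those $x_j$ that occur exactly once and have score $1$, and then take expectations. We obtain
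$$\mathbb E[\mathbf 1_E\mathbf 1\{S_m=1\}(M-\alpha)]\le k\delta.$$

The score $S_m$ is independent of $(E,Q)$, and a score of $1$ is missed whenever $Q<1$. Therefore
$$\frac\alpha2\big(\mathbb P(E,\,Q<1)-\alpha\big)\le k\delta.$$
Since $\mathbb P(E^c)\le n/N$ and $\mathbb EQ\ge\mathbb P(Q=1)$, the claim follows. ∎

### B.7 Proof of Theorem 3.4

**Upper bound.** Replacing $\mathcal F$ by $\mathcal F\cup-\mathcal F$ changes neither (2) nor $\Delta_N$. Take $N=\lfloor c\varepsilon^3n\rfloor\ge1$, and run Algorithm 1 with $\rho=h=\varepsilon/8$ and $\gamma=16C_0\Delta_N$.

By Theorem 2.1, the error (2) is at most $\gamma$. By Lemma 2.3 and Theorem 2.2, the excess loss is at most $\varepsilon$ provided that
$$n\ge512(C_0\sqrt N+3)^2/\varepsilon^3.$$
This holds for a small enough universal $c$.

**Lower bound.** This part holds for every $n\ge1$. Put $N=\lceil32n/\beta\rceil$, and assume $\Delta_N>0$, since otherwise there is nothing to prove. For any $0<\theta<\Delta_N$, there are points satisfying
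$$\sup_f\Big|\sum_ja_jf(x_j)\Big|\ge\theta\|a\|_1\quad\text{for all }a\in\mathbb R^N.$$
These points are necessarily distinct.

For the distribution in Lemma 3.1, we have $\|a\|_1\ge\beta/2$ and $\mathbb E[f(X_m)(M-\alpha)]=\sum_ja_jf(x_j)$. Hence (2) is at least $\theta\beta/2$. Letting $\theta\uparrow\Delta_N$ completes the proof. ∎

### B.8 Proofs of the Corollaries

**Corollary 4.1.** We apply Theorem 3.2 in each case.

1. Balls and halfspaces have VC dimension $d+1$, so (F3) gives $u_k=O(dk\log k)$ for $k\ge2$. On a finite set, every trace of a halfspace is also the trace of a large ball. Thus (F4) gives the matching lower bound for both families.
2. Unions of $k$ intervals shatter any $2k$ points. They cannot select exactly the odd-numbered points among $2k+1$. Hence $u_k=2k$.
3. The family is a union of $2d$ chains under inclusion. Groups with $x_i\in G_j\iff i=j$ are pairwise incomparable, so $u_\infty\le2d$. The $2d$ signed coordinate vectors attain this bound. ∎

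**Corollary 4.2.** We apply Theorem 3.4 in each case.

1. By compactness of the $\ell_1$ sphere, $\Delta_N>0$ exactly when some $N$ point evaluations are linearly independent on the span of $\mathcal F$. This happens exactly when the span has dimension at least $N$.
2. Traces of halfspaces include the whole set and are closed under complement. The indicator and sign-valued versions of $\Delta_N$ therefore agree within a factor of $2$. By (F6), $\Delta_N=\Theta_d(N^{-(d+1)/(2d)})$.
3. In the definition of $\Delta_N$, take $a$ to be the colouring from (F5) divided by $N$.
4. Among $N\ge2$ points of the cube, two lie within distance $O_d(N^{-1/d})$. Weights $\pm1/2$ on this pair give $\Delta_N=O_d(N^{-1/d})$. Conversely, take $N$ grid points with separation $\eta=\Theta_d(N^{-1/d})$, where $\eta\le1$. Any assignment of the values $\pm\eta/2$ extends to a member of the class, so $\Delta_N\ge\eta/2$. ∎
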